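# The Solodov–Svaiter Method and Its Fixed Point Extension Have No Last-Iterate Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case behavior of the Solodov–Svaiter projection method and of its extension by Wang, Li, and Kou, which adds a nonexpansive mapping. On solvable bilinear games in Hilbert space the residuals of the Solodov–Svaiter method are square summable. We prove that, conversely, every nonnegative square summable sequence is a termwise lower bound for the residuals of some run. The method has no worst-case last-iterate rate even on a fixed polytope in $\mathbb R^4$ with a fixed payoff matrix. With a nonexpansive mapping and constant relaxation, the iterates can oscillate arbitrarily often at prescribed sparse times, on problems in $\mathbb R^6$ with bounded data. Both finite-dimensional phenomena are caused by the unit trial step of the line search. If that step is excluded, the data are bounded, and the relaxation parameters stay away from $0$ and $1$, then a uniform last-iterate rate holds in each finite dimension, and the logarithmic means satisfy a dimension-free bound on weak fluctuations.

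## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, closed, and convex, and $f:\Omega\to H$ is monotone and $L$-Lipschitz. We write $\Omega^*$ for the set of points $x^*\in\Omega$ that satisfy the variational inequality

$$\langle f(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\Omega. \tag{1}$$

These points are the zeros of the projected residual

$$r(x)=x-P_\Omega(x-f(x)). \tag{2}$$

The extragradient method of Korpelevich [1] solves (1) with a step size that depends on $L$. Iusem and Svaiter [2] used instead a line search, which finds a point $z_k=x_k-\eta_kr(x_k)$ such that $H_k=\{x:\langle f(z_k),x-z_k\rangle\le0\}$ contains $\Omega^*$ but not $x_k$. Solodov and Svaiter [3] then introduced the step

$$x_{k+1}=P_{\Omega\cap H_k}(x_k). \tag{3}$$

Following the work of Nadezhkina and Takahashi [4], Wang, Li, and Kou [5] combined (3) with a nonexpansive mapping $S:\Omega\to\Omega$:

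$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)SP_{\Omega\cap H_k}(x_k). \tag{4}$$

Let $F(S)$ be the fixed point set of $S$. Their theorem gives weak convergence to a point of $F(S)\cap\Omega^*$ when this set is nonempty and the $\alpha_k$ lie in a compact subinterval of $(0,1)$. It does not say how good $x_k$ is after a given number of steps.

For the extragradient method this question has since been answered. After the work in [6, 7], Cai, Oikonomou, and Zheng [8] proved that $\|r(x_k)\|=O(k^{-1/2})$ on constrained monotone problems. The constant depends only on $L$, the step size, and the initial distance to $\Omega^*$. Shen and Kılınç-Karzan [9] obtained last-iterate rates for extragradient methods with backtracking. One might expect a similar theorem for (3) and (4). We show that there is none, and we identify the cause.

(i) Let $S=I$ and $0\le\alpha_k\le b<1$, which includes (3). A nonnegative sequence is a termwise lower bound for the residuals of some run on a solvable bilinear game **if and only if it is square summable** (Theorems 5 and 8). A Lipschitz constant of $29/(1-b)$ suffices. On a fixed polytope in $\mathbb R^4$, for every $N$, a run can start with residual at most $30\cdot7^{-N}$ and have residual at least $2$ at step $N$ (Corollary 9).

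(ii) For constant $\alpha_k$, the convergence of (4) is not uniform over problems in $\mathbb R^6$ with bounded data, even in the weak sense of metastability. No averaging with nonsummable weights has a uniformly bounded number of fluctuations (Theorem 10 and Corollary 11).

(iii) Suppose that the line search does not try $\eta_k=1$, that the data are bounded, and that $\alpha_k\in[a,b]\subset(0,1)$. Then a uniform last-iterate rate holds in each finite dimension (Theorem 13). In every Hilbert space, means with nonincreasing weights have $O(\varepsilon^{-2})$ fluctuations of size $\varepsilon$ in each direction, provided that the cumulative weights satisfy $W_{n^2}=O(W_n)$ (Theorem 14). When all parameters of the method equal $1/2$, this condition is also necessary (Theorem 15).

The closest negative result that we know is that of Cai et al. [10], who showed that optimistic multiplicative weights has no uniform last-iterate rate on $2\times2$ games. Their obstruction is the memory of that algorithm, whereas (3) has no memory and is Fejér monotone. Rates of metastability for uniformly Fejér monotone sequences in compact sets are due to Kohlenbach, Leuştean, and Nicolae [11], and Section 4 uses their idea of comparing iterates with approximate solutions. Fluctuation bounds of order $\varepsilon^{-2}$ are known for ergodic means of linear contractions [12, 13]. Kohlenbach [14] obtained weak metastability for ergodic means of one nonexpansive mapping.

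Section 2 collects the definitions and a projection lemma. Section 3 states the algorithm and proves (i) and (ii). Section 4 changes the line search and proves (iii).

## 2. Preliminaries and Basic Results

The projection $P_\Omega(x)$ is the point of $\Omega$ characterized by

$$\langle x-P_\Omega(x),v-P_\Omega(x)\rangle\le0,\qquad\forall v\in\Omega. \tag{5}$$

In particular,

$$\langle f(x),r(x)\rangle\ge\|r(x)\|^2,\qquad\|r(x)\|\le\|f(x)\|,\qquad\forall x\in\Omega. \tag{6}$$

**Definition 1.** A mapping $f$ is *skew* if $f(x)=Mx-c$, where $c\in H$ and $M$ is a bounded linear operator with $\langle Mx,x\rangle=0$ for all $x$.

Skew mappings are monotone. The mapping $(\nabla_1\Phi,-\nabla_2\Phi)$ of a zero-sum game is skew when the payoff $\Phi$ is bilinear up to linear terms. We call such a game bilinear.

**Definition 2.** A real sequence $\{c_n\}$ has $J$ *fluctuations of size* $\varepsilon$ if there are indices $m_1<n_1\le m_2<\dots\le m_J<n_J$ with $|c_{n_i}-c_{m_i}|\ge\varepsilon$ for all $i$.

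A family of real sequences is *uniformly metastable* if, for every $\varepsilon>0$ and every integer function $g(n)\ge n$, there is a bound $B$ such that each member of the family varies by less than $\varepsilon$ on some interval $[n,g(n)]$ with $1\le n\le B$.

For positive weights $\mu_k$, we write

$$W_n=\sum_{k=0}^n\mu_k,\qquad\bar x_n=\frac1{W_n}\sum_{k=0}^n\mu_kx_k. \tag{7}$$

The following standard lemma describes the projection in (3) through its Lagrange multiplier.

**Lemma 3.** *Let $x,g,z\in H$ and $\lambda\ge0$. Suppose that $t=P_\Omega(x-\lambda g)$ satisfies $\langle g,t-z\rangle=0$. Then $t$ is the projection of $x$ onto $\{v\in\Omega:\langle g,v-z\rangle\le0\}$, and*

$$\|t-v\|^2\le\|x-v\|^2-\|x-t\|^2+2\lambda\langle g,v-z\rangle,\qquad\forall v\in\Omega. \tag{8}$$

*Proof.* By (5), $\langle x-t,v-t\rangle\le\lambda\langle g,v-t\rangle=\lambda\langle g,v-z\rangle$ for $v\in\Omega$. The first assertion follows from the same characterization applied to the smaller set. Expanding $\|(x-t)-(v-t)\|^2$ gives (8). $\square$

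## 3. The Algorithm and Its Worst-Case Analysis

**Algorithm A** ([5]). *Step 0.* Choose $\delta,\gamma\in(0,1)$, $b\in[0,1)$, $\{\alpha_k\}\subset[0,b]$, and $x_0\in\Omega$. Write $\beta_k=1-\alpha_k$.

*Step 1.* Given $x_k$, let $\eta_k$ be the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ such that

$$\langle f(x_k-\eta r(x_k)),r(x_k)\rangle\ge\delta\|r(x_k)\|^2. \tag{9}$$

Put $y_k=x_k-r(x_k)$ and $z_k=x_k-\eta_kr(x_k)$.

*Step 2.* With $H_k=\{x:\langle f(z_k),x-z_k\rangle\le0\}$, compute

$$t_k=P_{\Omega\cap H_k}(x_k),\qquad x_{k+1}=\alpha_kx_k+\beta_kSt_k, \tag{10}$$

and return to Step 1.

**Remark 4.** We allow $\alpha_k=0$ in order to include (3). We omit the stopping test; if $r(x_k)=0$, then $t_k=x_k$. By (6), the test (9) holds whenever $L\eta\le1-\delta$.

If $f$ is skew, the left side of (9) does not depend on $\eta$. Hence $\eta_k=1$ and $z_k=y_k$, whatever $\delta$ and $\gamma$ are. In this case Algorithm B of [5], started with $\eta_{-1}=1$, produces the same iterates, so the results of this section apply to it as well.

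We begin with the upper bound. It uses the direction $r-Mr$ familiar from the modified projection methods of [15].

**Theorem 5.** *Let $f(x)=Mx-c$ be skew, with $\|M\|\le L$, and let $x^*\in F(S)\cap\Omega^*$. Then the iterates of Algorithm A satisfy $\|x_{k+1}-x^*\|\le\|x_k-x^*\|$ and*

$$\sum_{k=0}^\infty\|r(x_k)\|^2\le\frac{1+L^2}{1-b}\|x_0-x^*\|^2. \tag{11}$$

*Proof.* Write $r=r(x_k)$. By (5), $\langle r-f(x_k),t_k-y_k\rangle\le0$. Adding $\langle f(y_k),t_k-y_k\rangle\le0$, we get $\langle r-Mr,t_k-y_k\rangle\le0$. Therefore

$$\|r\|^2=\langle r-Mr,r\rangle\le\langle r-Mr,x_k-t_k\rangle\le\sqrt{1+L^2}\,\|r\|\,\|x_k-t_k\|.$$

Monotonicity gives $x^*\in H_k$. Since $S$ is nonexpansive,

$$\|x_{k+1}-x^*\|^2\le\alpha_k\|x_k-x^*\|^2+\beta_k\|t_k-x^*\|^2\le\|x_k-x^*\|^2-\beta_k\|x_k-t_k\|^2.$$

Summing over $k$ proves (11). $\square$

The converse is proved in three steps. We construct an exponentially growing orbit on a cone. We then truncate the cone so that the growth ends at a prescribed time, without changing any multiplier. Because the multipliers agree, the truncated problems can finally be run side by side.

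Fix $b$ and $\{\alpha_k\}$, and put $A=10/(1-b)$. On $\mathbb R^4$ define

$$M(p,q,u,v)=A\,(-u-v,\ 2u-2v,\ p-2q,\ p+2q),\qquad c=(1,0,1,1), \tag{12}$$

and $g(x)=Mx-c$. Then $g$ is skew and $\|M\|=2\sqrt2A<29/(1-b)$. Let

$$Q=\{2|q|\le p,\ u\ge0,\ v\ge0\},\qquad D=Q\cap\{p\le3,\ |q|\le1,\ u\le1,\ v\le1\}. \tag{13}$$

The polytope $D$ is the product of a pentagon and a square. The reflection $U(p,q,u,v)=(p,-q,v,u)$ preserves $Q$ and $D$ and commutes with $g$.

Starting from $p_0=u_0=1$ and $v_0=0$, define

$$\begin{gathered}h_k=\tfrac45(p_k+1+2Au_k),\qquad s_k=\tfrac12(h_k-p_k-v_k),\\ p_{k+1}=p_k+\beta_ks_k,\qquad u_{k+1}=v_k+\beta_ks_k,\qquad v_{k+1}=\alpha_ku_k,\end{gathered} \tag{14}$$

and put

$$X_k=U^k(p_k,0,u_k,v_k),\quad Y_k=U^k(h_k,-h_k/2,0,0),\quad T_k=U^k(p_k+s_k,0,0,v_k+s_k).$$

**Lemma 6.** *For every $k$,*

$$1\le u_k\le p_k\le2u_k,\qquad0\le3v_k\le u_k,\qquad s_k\ge\tfrac7{10}Au_k,\qquad u_{k+1}\ge7u_k. \tag{15}$$

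*Moreover,*

$$\begin{gathered}Y_k=P_Q(X_k-g(X_k)),\qquad T_k=P_Q(X_k-s_kg(Y_k)),\\ \langle g(Y_k),T_k-Y_k\rangle=0,\qquad X_{k+1}=\alpha_kX_k+\beta_kT_k.\end{gathered} \tag{16}$$

*Proof.* The first two assertions of (15) hold for $k=0$. If they hold for $k$, then

$$10s_k=8Au_k+4-p_k-5v_k\ge(8A-4)u_k\ge7Au_k.$$

Thus $u_{k+1}\ge\beta_ks_k\ge7u_k$. It follows that $3v_{k+1}\le u_{k+1}$ and $u_{k+1}\le p_{k+1}\le2\beta_ks_k\le2u_{k+1}$. This proves (15) by induction.

To prove (16), we may omit the factor $U^k$ by symmetry. We also omit the index $k$. We have

$$X-g(X)=\bigl(p+1+A(u+v),\ -2A(u-v),\ u+1-Ap,\ v+1-Ap\bigr).$$

The last two coordinates are negative. The first two form the vector

$$(h,-h/2)+\nu(-1,-2),\qquad\nu=\tfrac15(3Au-5Av-p-1)>0.$$

Since $(-1,-2)$ is the outward normal to the wedge $\{2|q|\le p\}$ at $(h,-h/2)$, the projection of $X-g(X)$ is $Y$.

Next, $g(Y)=(-1,0,2Ah-1,-1)$, so

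$$X-sg(Y)=\bigl(p+s,\ 0,\ u-s(2Ah-1),\ v+s\bigr).$$

The third coordinate is negative, and the projection is $T$. Finally,

$$\langle g(Y),T-Y\rangle=h-p-v-2s=0,$$

and $\alpha X+\beta T=(p+\beta s,0,\alpha u,v+\beta s)=U(p_{k+1},0,u_{k+1},v_{k+1})$. $\square$

The vector $g(Y_k)$ is almost normal to a face of $Q$. The size of its tangential part stays fixed, but the multiplier $s_k$ amplifies that part by a factor that grows exponentially.

**Lemma 7.** *Fix $N\ge0$ and put $m_N=p_N/(1-b)$. There are sequences $X_k^N,Y_k^N,T_k^N$ in $m_ND$, with $X_0^N=X_0$, that satisfy (16) for all $k\ge0$, with $m_ND$ in place of $Q$ and with the same numbers $s_k$. Furthermore,*

$$\|X_N^N-Y_N^N\|\ge2m_N, \tag{17}$$

*and $Z=(3m_N,0,0,0)$ solves the variational inequality for $g$ on $m_ND$.*

*Proof.* Write $m=m_N$. For $k<N$,

$$p_k+s_k\le p_{k+1}/\beta_k\le m,\qquad h_k\le2(p_k+s_k)\le2m.$$

Hence $X_k,Y_k,T_k\in mD\subset Q$ for $k<N$, and also $X_N\in mD$. We keep these points. The relations (16) remain true for $k<N$, because a projection onto $Q$ that lies in $mD$ is also the projection onto $mD$.

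For $k\ge N$, put

$$Y_k^N=P_{mD}(X_k^N-g(X_k^N)),\qquad T_k^N=Z,\qquad X_{k+1}^N=\alpha_kX_k^N+\beta_kZ.$$

Then $X_k^N=(p,0,u,v)$ lies on the segment from $X_N$ to $Z$. Since $Au_N\ge5m$, the following inequalities hold at both endpoints, and hence on the segment:

$$p\ge p_N,\qquad\max\{u,v\}\le u_N,\qquad p+A(u+v)\ge3m.$$

The first coordinate of $X_k^N-g(X_k^N)$ therefore exceeds $3m$, and its last two coordinates are negative. Thus $Y_k^N=(3m,q,0,0)$ for some $|q|\le m$. As $p_N\le m$, this proves (17).

We now have

$$g(Y_k^N)=\bigl(-1,\ 0,\ A(3m-2q)-1,\ A(3m+2q)-1\bigr),$$

and the last two entries are at least $1$. By (15), $s_k\ge\frac7{10}Au_N>3m$. Consequently $P_{mD}(X_k^N-s_kg(Y_k^N))=Z$. Also $\langle g(Y_k^N),Z-Y_k^N\rangle=0$, since $Z-Y_k^N=(0,-q,0,0)$. This proves (16).

The last assertion follows from $g(Z)=(-1,0,3Am-1,3Am-1)$. $\square$

**Theorem 8.** *Let $\{\alpha_k\}\subset[0,b]$ with $b<1$, and let $\rho=\{\rho_k\}$ be a nonzero, nonnegative, square summable sequence. There is a solvable bilinear game on a compact convex set $\Omega$ in a separable Hilbert space, with*

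$$L\le\frac{29}{1-b},\qquad\operatorname{diam}\Omega\le4\|\rho\|_2,$$

*and a point $x_0\in\Omega$, such that Algorithm A with $S=I$ and any $\delta,\gamma$ satisfies*

$$\|r(x_k)\|\ge2\rho_k,\qquad\forall k\ge0. \tag{18}$$

*Proof.* Let $N$ range over the indices with $\rho_N>0$. Let $H$ be the Hilbert sum of one copy of $\mathbb R^4$ for each such $N$, and put

$$\varepsilon_N=\rho_N/m_N,\qquad\Omega=\prod_N\rho_ND,\qquad f\bigl((x^N)_N\bigr)=(Mx^N-\varepsilon_Nc)_N.$$

Since $\varepsilon_N\le\rho_N$, the mapping $f$ takes values in $H$. The set $\Omega$ is compact and convex, and $\operatorname{diam}D<4$ gives the bound on its diameter.

The $N$th component of $f$ is the mapping of the game in which $(p,q)$ minimizes and $(u,v)$ maximizes

$$-Au(p-2q)-Av(p+2q)+\varepsilon_N(u+v-p).$$

Thus $f$ is the mapping of the sum of these games. By Lemma 7, the point with components $(3\rho_N,0,0,0)$ is a solution.

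Define

$$x_k=(\varepsilon_NX_k^N)_N,\qquad y_k=(\varepsilon_NY_k^N)_N,\qquad t_k=(\varepsilon_NT_k^N)_N.$$

The projection onto $\Omega$ acts componentwise, and $s_k$ does not depend on $N$. After scaling, Lemma 7 therefore gives

$$y_k=P_\Omega(x_k-f(x_k)),\qquad t_k=P_\Omega(x_k-s_kf(y_k)),\qquad\langle f(y_k),t_k-y_k\rangle=0,$$

together with $x_{k+1}=\alpha_kx_k+\beta_kt_k$. By Remark 4 and Lemma 3, these are the sequences generated by Algorithm A. Finally, (17) gives $\|r(x_N)\|\ge2\varepsilon_Nm_N=2\rho_N$. $\square$

**Corollary 9.** *Consider Algorithm A with $S=I$ and $\{\alpha_k\}\subset[0,b]$, where $b<1$.*

(a) *Let $\Omega=D\subset\mathbb R^4$. For every $N$ there are $\varepsilon\in(0,7^{-N}]$ and $x_0\in D$ such that, for $f(x)=Mx-\varepsilon c$,*

$$\|r(x_0)\|\le30\cdot7^{-N},\qquad\|r(x_N)\|\ge2.$$

*The duality gap at $x_N$ is at least $4$.*

(b) *For every positive sequence $\omega_k\to0$, there is a single run on a solvable bilinear game in $\ell^2$ with $\limsup_k\|r(x_k)\|/\omega_k=\infty$.*

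*Proof.* For (a), take $\rho_N=1$ and all other terms zero. By (15), $\varepsilon=1/m_N\le(1-b)7^{-N}$. By (6), $\|r(x_0)\|\le\varepsilon\|g(X_0)\|\le3A\varepsilon$. The duality gap at $x$ equals $\max_{v\in D}\langle f(x),x-v\rangle$, which is at least $\|r(x)\|^2$ by (6).

For (b), choose $k_1<k_2<\cdots$ with $j\omega_{k_j}\le2^{-j}$. Take $\rho_{k_j}=j\omega_{k_j}$ and all other terms zero. $\square$

We next show that a nonexpansive mapping can produce large multipliers again and again, in a fixed dimension.

**Theorem 10.** *Let $\alpha_k\equiv\alpha\in[0,1)$. There are a polyhedral cone $\Omega\subset\mathbb R^6$, skew $2$-Lipschitz mappings $f_\varepsilon$ $(0<\varepsilon\le1)$ with $\|f_\varepsilon(0)\|=4$, and an integer $C_0\ge2$ depending only on $\alpha$, with the following property.*

*For any positive integers $n_1,n_2,\dots$ with $n_{j+1}\ge C_0n_j$, there are a nonexpansive $S:\Omega\to\Omega$ and a point $x_0\in\Omega$ with $\|x_0\|\le2$ such that $0\in F(S)\cap\Omega^*$ for every $\varepsilon$. For every $J$ and all sufficiently small $\varepsilon$, the first coordinate $x_k^{(1)}$ of the iterates of Algorithm A satisfies*

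$$(-1)^jx_k^{(1)}\ge\tfrac12\qquad(C_0n_j\le k\le n_{j+1},\ \ 1\le j\le J). \tag{19}$$

*Proof.* Write points of $\mathbb R^6$ as $(\xi,w,h,\tau)\in\mathbb C\times\mathbb C\times\mathbb R\times\mathbb R$. Put

$$K=\{(w,h):|\operatorname{Re}w|+|\operatorname{Im}w|\le h\},\qquad\Omega=\mathbb C\times K\times\mathbb R,$$

$$f_\varepsilon(\xi,w,h,\tau)=(-i\varepsilon\xi-w,\ \xi,\ 4,\ 0).$$

These mappings have the stated properties, and $0\in\Omega^*$. Note that $P_K(w,h)=0$ whenever $|w|\le-h$.

Let $\beta=1-\alpha$, and let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz. The integer $\ell$ below is large. Both $\ell$ and the implied constants depend only on $\alpha$. Define

$$\theta_k=\frac{\chi(\log(k+\ell))}{k+\ell},\qquad\xi_0=1,\qquad\xi_{k+1}=\Bigl(\alpha+\frac\beta{1-i\theta_k}\Bigr)\xi_k,$$

$$\omega_k=(w_k,h_k)=\Bigl(i\theta_k\xi_k,\ \frac6{\beta(k+\ell)}\Bigr),\qquad e_k=(k+\ell)^{-5/4},\qquad\tau_k=\sum_{j\ge k}e_j.$$

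Then $0<|\xi_k|\le1$, $\omega_k\in K$, and $\omega_{k+1}-\omega_k=O((k+\ell)^{-2})$. For large $\ell$ we have $|w_k|+h_k\le1$, and $x_0=(\xi_0,\omega_0,\tau_0)$ has norm at most $2$.

*First, we construct $S$.* Put

$$\Psi(\tau_k)=\beta^{-1}(\omega_{k+1}-\alpha\omega_k,\ \tau_{k+1}-\alpha\tau_k).$$

For large $\ell$,

$$h_{k+1}-\alpha h_k\ge\frac3{k+\ell}\ge\sqrt2\,|w_{k+1}-\alpha w_k|,$$

so $\Psi(\tau_k)\in K\times\mathbb R$. Extend $\Psi$ affinely between consecutive $\tau_k$, by zero on $(-\infty,0]$, and by a constant on $[\tau_0,\infty)$. The extension is continuous, since $\Psi(\tau_k)\to0$.

The last coordinate of $\Psi(\tau_k)-\Psi(\tau_{k+1})$ is $e_k-d_k$, where $d_k=(e_k-e_{k+1})/\beta$. For large $\ell$, we have $(k+\ell)^{-9/4}\le d_k\le e_k$. Hence

$$\|\Psi(\tau_k)-\Psi(\tau_{k+1})\|^2\le e_k^2-(k+\ell)^{-7/2}+O((k+\ell)^{-4})\le(\tau_k-\tau_{k+1})^2.$$

Therefore $S(\xi,w,h,\tau)=(\xi,\Psi(\tau))$ is a nonexpansive self-mapping of $\Omega$, and $S0=0$.

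*Second, we compute the iterates.* We claim that, for each fixed $k$ and all small $\varepsilon$,

$$x_k=(\xi_k^\varepsilon,\omega_k,\tau_k),\qquad\text{where }\xi_k^\varepsilon\to\xi_k\text{ as }\varepsilon\downarrow0. \tag{20}$$

This is true for $k=0$. Assume it for $k$, and write $\xi=\xi_k^\varepsilon$ and $\zeta=(1+i\varepsilon)\xi+w_k$. For small $\varepsilon$, both numbers are nonzero and have modulus at most $2$. Thus

$$y_k=(\zeta,0,0,\tau_k),\qquad f_\varepsilon(y_k)=(-i\varepsilon\zeta,\zeta,4,0).$$

Let $\lambda=\operatorname{Im}(\zeta\bar\xi)/(\varepsilon|\zeta|^2)$. If $\theta_k>0$, then $\lambda\to\infty$ as $\varepsilon\downarrow0$. If $\theta_k=0$, then $\lambda=1/(1+\varepsilon^2)$. In both cases $\lambda\ge1/2$ for small $\varepsilon$, so $|w_k-\lambda\zeta|\le4\lambda-h_k$. It follows that

$$P_\Omega(x_k-\lambda f_\varepsilon(y_k))=(\xi+i\lambda\varepsilon\zeta,0,0,\tau_k).$$

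The first component is the orthogonal projection of $\xi$ onto the line $\mathbb R\zeta$. Hence Lemma 3 applies, and this point is $t_k$. As $\varepsilon\downarrow0$, its first component tends to $\xi_k/(1-i\theta_k)$. The definition of $S$ now gives (20) for $k+1$.

*Finally, we choose $\chi$.* Since $\xi_{k+1}/\xi_k=\exp(i\beta\theta_k+O(\theta_k^2))$,

$$\xi_k=\exp\Bigl(i\beta\int_{\log\ell}^{\log(k+\ell)}\chi(s)\,ds+O(1/\ell)\Bigr).$$

Take an integer $C_0\ge(1+\ell)\exp(1+\pi/\beta)$. Let $\chi$ be a sum of trapezoids with height $1$ and slopes $\pm1$. The base of the $j$th one starts at $\log(n_j+\ell)$ and has length $1+\pi/\beta$.

These trapezoids do not overlap, and each has area $\pi/\beta$. Therefore $\xi_k=(-1)^j+O(1/\ell)$ for $C_0n_j\le k\le n_{j+1}$. For large $\ell$, (19) follows from (20), since only finitely many $k$ are involved. $\square$

**Corollary 11.** *Over the problems in Theorem 10, the sequences $\{x_k^{(1)}\}$ are not uniformly metastable. For any positive weights with $W_n\to\infty$, the number of fluctuations of size $1/2$ of $\{\bar x_n^{(1)}\}$ is unbounded over these problems.*

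*Proof.* Take $n_j=C_0^j$. Each interval $[n,C_0^3n]$ with $n\ge1$ contains $n_{j+1}$ and $n_{j+2}$ for some $j\ge1$. Given $B$, choose $\varepsilon$ so small that (19) covers these intervals for all $n\le B$. Then $x_k^{(1)}$ varies by at least $1$ on each of them.

For the second assertion, choose the $n_j$ so that $W_{n_{j+1}}\ge10W_{C_0n_j}$. Theorem 5 gives $\|x_k\|\le2$. Hence, for $j\le J$,

$$(-1)^j\bar x_{n_{j+1}}^{(1)}\ge\tfrac9{10}\cdot\tfrac12-\tfrac1{10}\cdot2=\tfrac14.$$

Since $J$ is arbitrary, the assertion follows. $\square$

## 4. Further Study

The examples above rely on unbounded multipliers. One change in the line search rules them out.

**Algorithm A′.** Run Algorithm A, but choose $\eta_k$ as the largest $\eta\in\{\gamma,\gamma^2,\dots\}$ that satisfies (9).

In this section we assume that there is a point $x^*$ with

$$x^*\in F(S)\cap\Omega^*,\qquad\|x_0-x^*\|\le R,\qquad\|f(x^*)\|\le R. \tag{21}$$

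We also assume that $a\le\alpha_k\le b<1$, where either $a>0$, or $a=0$ and $S=I$. The constants $C$ and $C_1$ depend only on $L,R,\delta,\gamma,a,b$, and $C$ may change from line to line. The joint residual is

$$\Delta(x)=\|r(x)\|+\|x-Sx\|.$$

**Lemma 12.** *Under these assumptions, the iterates of Algorithm A′ satisfy $\|x_k-x^*\|\le R$. There is $C_1\ge1$ such that, for all $k$ and all $v\in\Omega$ with $\|v-x^*\|\le R$,*

$$\|x_{k+1}-v\|^2\le\|x_k-v\|^2-C_1^{-1}\Delta(x_k)^4+C_1\Delta(v). \tag{22}$$

*In particular,*

$$\sum_{k=0}^\infty\Delta(x_k)^4\le C_1R^2. \tag{23}$$

*Proof.* We omit the index $k$. Put $\Lambda=1/(4\delta(1-\gamma))$, and suppose first that $r=r(x)\ne0$. For $t(\lambda)=P_\Omega(x-\lambda f(z))$, (5) gives

$$\lambda\langle f(z),t(\lambda)-y\rangle\le\langle x-t(\lambda),t(\lambda)-y\rangle\le\tfrac14\|r\|^2.$$

On the other hand,

$$\langle f(z),z-y\rangle=(1-\eta)\langle f(z),r\rangle\ge(1-\gamma)\delta\|r\|^2.$$

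Hence the continuous function $\langle f(z),t(\lambda)-z\rangle$ is nonpositive at $\lambda=\Lambda$. It is positive at $\lambda=0$, so it has a zero $\lambda\in(0,\Lambda]$. Lemma 3 shows that $t=t(\lambda)$. By (8) and monotonicity,

$$\|t-v\|^2\le\|x-v\|^2-\|x-t\|^2+2\lambda\langle f(v),v-z\rangle,\qquad\forall v\in\Omega. \tag{24}$$

If $r=0$, then (24) holds with $\lambda=0$.

Taking $v=x^*$ shows inductively that $x_k$, $t_k$, and $St_k$ stay within distance $R$ of $x^*$. By (6) and (21), the quantities $\|r\|$, $\|z-x^*\|$, and $\|f(z)\|$ are then at most $C$.

For $v$ as in the statement, (5) and nonexpansiveness give

$$\langle f(v),v-z\rangle\le\langle f(v),r(v)\rangle+\langle r(v),v-r(v)-z\rangle\le C\|r(v)\|,$$

$$\|St-v\|^2\le(\|t-v\|+\|Sv-v\|)^2\le\|t-v\|^2+6R\|Sv-v\|.$$

Combining these estimates with (24), we obtain

$$\begin{aligned}\|x_{k+1}-v\|^2&=\alpha\|x-v\|^2+\beta\|St-v\|^2-\alpha\beta\|x-St\|^2\\&\le\|x-v\|^2-\beta\|x-t\|^2-\alpha\beta\|x-St\|^2+C\Delta(v).\end{aligned}$$

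By Remark 4, $\eta\ge\gamma\min\{1,(1-\delta)/L\}$. Moreover,

$$\delta\eta\|r\|^2\le\langle f(z),x-z\rangle=\langle f(z),x-t\rangle\le C\|x-t\|,$$

and $\|x-Sx\|\le\|x-St\|+\|x-t\|$. All these quantities are bounded, and $x-Sx=0$ in the case $a=0$. Therefore

$$\Delta(x)^4\le C\bigl(\beta\|x-t\|^2+\alpha\beta\|x-St\|^2\bigr).$$

This proves (22). Taking $v=x^*$ and summing gives (23). $\square$

The next theorem shows that Corollary 9(a) has no counterpart for Algorithm A′.

**Theorem 13.** *Under the assumptions of this section, let $H=\mathbb R^n$. Then the iterates of Algorithm A′ satisfy*

$$\Delta(x_N)\le C(\log\log N)^{-1/(2n)},\qquad N\ge3.$$

*Proof.* Assume that $\Delta(x_N)>0$, and define $d>0$ by $d^2=\Delta(x_N)^4/(2C_1)$. By (23), $d\le R$. Put

$$l_0=1,\qquad l_i=l_{i-1}+\bigl\lceil C_1R^2(C_1l_{i-1}/d^2)^4\bigr\rceil.$$

Whenever $i\ge1$ and $l_i\le N$, (23) provides an index $k_i\in(N-l_i,N-l_{i-1}]$ with $C_1l_{i-1}\Delta(x_{k_i})\le d^2$.

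For $1\le j<i$, sum (22) with $v=x_{k_i}$ over $k_j\le k\le N$. There are at most $l_{i-1}$ terms, so

$$0\le\|x_{k_j}-x_{k_i}\|^2-2d^2+d^2.$$

The points $x_{k_i}$ are thus at mutual distance at least $d$ in a ball of radius $R$. By comparison of volumes, there are at most $(3R/d)^n$ of them. Hence $N<l_J$, where $J=\lfloor(3R/d)^n\rfloor+1$.

With $B=2+C_1^5R^2d^{-8}$, we have $l_i\le Bl_{i-1}^4$, and so $\log l_J\le4^J\log B$. It follows that

$$\log\log N\le J\log4+\log\log B\le(C/d)^n,$$

which is the assertion. $\square$

We return to an arbitrary Hilbert space. The following bound fails for Algorithm A whenever $W_n\to\infty$, by Corollary 11.

**Theorem 14.** *Under the assumptions of this section, let the weights $\mu_k$ be positive and nonincreasing, with*

$$\kappa=\sup_nW_{n^2}/W_n<\infty. \tag{25}$$

*For every unit vector $u\in H$ and every $\varepsilon>0$, the sequence $\{\langle\bar x_n,u\rangle\}$ generated by Algorithm A′ has at most $C(1+\log\kappa)\varepsilon^{-2}$ fluctuations of size $\varepsilon$.*

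*Proof.* Put $h_j=\min\{j,\lfloor1/\Delta(x_j)\rfloor\}$, with $h_j=j$ if $\Delta(x_j)=0$.

*First, we show that*

$$\frac1{W_n}\sum_{j=0}^n\mu_j\log\frac{W_n}{W_{h_j}}\le C(1+\log\kappa). \tag{26}$$

Comparison with $\int_0^{W_n}\log(W_n/s)\,ds$ gives $\sum_{j\le n}\mu_j\log(W_n/W_j)\le W_n$. It remains to treat the terms $\mu_j\log(W_j/W_{h_j})$.

If $h_j^8\ge j$, then $W_j\le\kappa^3W_{h_j}$. Otherwise $j\ge1$ and $1/\Delta(x_j)<h_j+1\le2j^{1/8}$. In this case the monotonicity of the weights gives

$$\mu_j\log\frac{W_j}{W_{h_j}}\le W_n\frac{\log(j+1)}{j+1}\le W_nj^{-1/2}\le16W_n\Delta(x_j)^4.$$

Together with (23), these estimates prove (26).

*Second, we bound a total variation.* Let $D_j(k)=\|x_k-x_j\|^2\in[0,4R^2]$. By (22), the upward increments of $D_j$ on $[0,h_j]$ sum to at most $C_1$. Its total variation there is therefore at most $4R^2+2C_1$.

Its weighted mean is

$$\bar D_j(m)=D_j(0)+\sum_{k\ge1}\bigl(D_j(k)-D_j(k-1)\bigr)\Bigl(1-\frac{W_{k-1}}{W_m}\Bigr)_+ .$$

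The last factor is nondecreasing in $m$, lies in $[0,1]$, and vanishes for $m<k$. Thus the same variation bound holds for $\bar D_j$ on $[0,h_j]$. For every $m\ge1$ we also have

$$|\bar D_j(m)-\bar D_j(m-1)|\le4R^2\frac{\mu_m}{W_m}\le4R^2\log\frac{W_m}{W_{m-1}}.$$

Let $Q_m$ be the weighted mean of $\|x_k\|^2$ over $k\le m$, and put

$$E_n(m)=\frac1{W_n}\sum_{j=0}^n\mu_j\bar D_j(m)=Q_m+Q_n-2\langle\bar x_m,\bar x_n\rangle.$$

By (26), the total variation of $E_n$ on $[0,n]$ is at most $V=C(1+\log\kappa)$.

*Finally, we count the fluctuations.* Suppose that $m_1<n_1\le\dots\le m_J<n_J$ are the indices of $J$ fluctuations, and let $d_i=\bar x_{n_i}-\bar x_{m_i}$. For $i<l$,

$$2\langle d_i,d_l\rangle=\bigl(E_{m_l}(n_i)-E_{m_l}(m_i)\bigr)-\bigl(E_{n_l}(n_i)-E_{n_l}(m_i)\bigr).$$

Hence $\sum_{i<l}|\langle d_i,d_l\rangle|\le V$ for each fixed $l$. Choose signs $\sigma_i$ with $\sigma_i\langle d_i,u\rangle\ge\varepsilon$. Then

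$$J^2\varepsilon^2\le\Bigl\|\sum_{i=1}^J\sigma_id_i\Bigr\|^2\le J(4R^2+2V),$$

which proves the theorem. $\square$

Condition (25) holds for the logarithmic weights $\mu_k=1/(k+1)$. It fails for arithmetic means and for $\mu_k=(k+1)^{-s}$ with $0<s<1$. It cannot be weakened.

**Theorem 15.** *Let $\delta=\gamma=\alpha_k=1/2$, and let positive nonincreasing weights violate (25). For every $J$ there is a problem on $\Omega=\mathbb R^3$, satisfying (21) with $L=R=2$, on which the means $\bar x_n^{(1)}$ of Algorithm A′ have $J$ fluctuations of size $1$.*

*Proof.* Let $G$ be a large absolute constant and $0<\theta\le1/G$. The implied constants below do not depend on $G$ or $\theta$. On $\mathbb C\times\mathbb R$ take

$$f(\xi,w)=2(i\theta\xi,w),\qquad S(\xi,w)=\bigl(qe^{4i\theta/5}\xi,\ \psi(|\xi|)\bigr),\qquad q=1-G\theta^2.$$

If $\psi$ is $2\theta$-Lipschitz and $\psi(0)=0$, then $S$ is nonexpansive and $0$ is a common solution.

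Consider a point with $\xi\ne0$ and $w=\sigma\theta|\xi|$, and write $\nu=2\eta$. The test (9) becomes $1+(1-\nu)\sigma^2\ge(1+\sigma^2)/2$. The first component of $t$ is

$$\zeta=(1-i\lambda\theta-\lambda\nu\theta^2)\xi,\qquad\lambda=\frac{\nu(1+(1-\nu)\sigma^2)}{1+\nu^2\theta^2+(1-\nu)^2\sigma^2}.$$

For $\sigma=1$, we get $\nu=1$ and $\lambda=1+O(\theta^2)$. For $\sigma=1+\theta^2$, we get $\nu=1/2$ and $\lambda=3/5+O(\theta^2)$.

Choose any sequence $\sigma_k\in\{1,1+\theta^2\}$. Starting from $\xi_0=1$, define $\zeta_k$ by the formula above, and put

$$w_k=\sigma_k\theta|\xi_k|,\qquad\xi_{k+1}=\tfrac12(\xi_k+qe^{4i\theta/5}\zeta_k).$$

Then

$$\xi_{k+1}/\xi_k=1-\tfrac12G\theta^2\pm\tfrac1{10}i\theta+O(\theta^2), \tag{27}$$

where the sign is determined by $\sigma_k$. Also $|\zeta_k|=|\xi_k|(1+O(\theta^2))$. For large $G$, it follows that

$$|\zeta_k|-|\zeta_{k+1}|\ge\tfrac14G\theta^2|\zeta_k|.$$

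Set

$$\psi(|\zeta_k|)=2w_{k+1}-w_k=\theta|\zeta_k|\bigl(q+O(\theta^2)\bigr).$$

The slopes between consecutive nodes have modulus at most $\theta(1+O(1/G))\le2\theta$. Piecewise affine interpolation, extended by $\psi(0)=0$ and by a constant beyond $|\zeta_0|$, therefore gives an admissible $\psi$. With this choice, $(\xi_k,w_k)$ is the sequence generated by Algorithm A′. Thus every sequence of signs in (27) is realized by some $S$.

Take $\theta=1/n$. For $k\le n^2/(10G)$ we have $0.9\le|\xi_k|\le1$. Each step changes $\arg\xi_k$, in the direction we choose, by an amount between $\theta/20$ and $\theta/5$. Within $63n$ steps we can therefore bring the argument within $\theta$ of any target, and then keep it there.

Let $k_0=63n$, and let $k_j$ be the first index with $W_{k_j}\ge20W_{k_{j-1}}$. These indices exist because the failure of (25) forces $W_k\to\infty$, and they satisfy $W_{k_j}\le21W_{k_{j-1}}$. Between $k_{j-1}$ and $k_j$, steer toward $(-1)^j$.

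The indices up to $k_{j-1}+63n$ have total weight at most $2W_{k_{j-1}}\le W_{k_j}/10$. As long as $k_j\le n^2/(10G)$, we conclude that

$$(-1)^j\bar x_{k_j}^{(1)}\ge0.9\cdot0.8-0.1>\tfrac12.$$

Since the weights are nonincreasing,

$$W_{63n}\le63W_n,\qquad W_{\lfloor n^2/(10G)\rfloor}\ge W_{n^2}/(20G).$$

The ratio $W_{n^2}/W_n$ is unbounded, so for a suitable $n$ at least $J+1$ stages end by time $n^2/(10G)$. $\square$

## 5. Conclusions

On bilinear games in Hilbert space, square summability is the exact limit on how slowly the residuals of the Solodov–Svaiter method can decay. Unlike the extragradient method, it has no worst-case last-iterate rate, even in dimension four. Its extension with a nonexpansive mapping also fails to be uniformly metastable in dimension six.

Excluding the unit trial step bounds the multiplier of the cut. Under the assumptions of Section 4, this gives a last-iterate rate in each finite dimension and a dimension-free fluctuation bound for logarithmic means.

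Two questions are not settled here. Theorem 8 uses a fixed but large Lipschitz constant and says nothing about small $L$. We also do not know whether the slow rate in Theorem 13 can be improved.
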